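# Exact Approximation Factors of Preference Weights in Ordinal Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal minimization problems assign their elements to $K$ ordered categories, such as safe and unsafe streets. Weighted ordinal dominance, introduced by Klamroth, Stiglmayr and Sudhoff Santos, thins out the efficient set by confining the exchange rate between categories $i$ and $i+1$ to an interval $[\omega_i,1/\gamma_i]$. The solutions discarded in this way may have no good substitute.

We determine the worst-case size of this loss for finite feasible sets. We fix the precisions $\tau_i=\omega_i\gamma_i$ and collect all solutions that are efficient for some weights of these precisions with $\omega\ge\mathbf 1$. The exact factor within which they approximate the ordinally efficient set is the largest spectral radius in an explicit family of matrices. The lower bound holds for shortest path problems with unit lengths. If all precisions equal $q^2<1$, the factor is the largest eigenvalue of the matrix $(q^{|i-j|})$, and it tends to $(1+q)/(1-q)$ as $K$ grows. The condition $\omega\ge\mathbf 1$ at most doubles the factor, and the constant two is best possible. Finally, for fixed weights, the optimal solutions of the compatible weighted sums approximate the weighted ordinally efficient set within the exact factor $1+\sum_i(1-\sqrt{\tau_i})/(1+\sqrt{\tau_i})$.

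**Keywords:** multiple objective programming, ordinal costs, polyhedral ordering cones, approximation, spectral radius

## 1 Introduction

A cyclist can usually tell safe (green) streets from unsafe (red) ones, but can rarely say how many green edges are worth one red edge. Ordinal optimization uses only the ranking of the categories, see Schäfer et al. (2020) and Klamroth et al. (2023). It therefore keeps many alternatives, including very long detours. Klamroth et al. (2026) remove such alternatives by asking for an interval $[\omega_i,1/\gamma_i]$ that contains the exchange rate between categories $i$ and $i+1$. They describe the resulting cone and show on street networks that narrow intervals can reduce hundreds of routes to a few.

One may hope that every useful route reappears for some position of the intervals. However, consider three paths: one with 100 green and 10 red edges, one with 149 green edges, and one with 14 red edges. All three are ordinally efficient. Suppose that one red edge is worth between $\omega$ and $4\omega$ green edges. For $\omega\ge5$ the green path dominates the mixed path, and for $\omega\le5$ the red path does. The compromise is thus lost for *every* $\omega$. One of its substitutes is more than 35% longer, and the other has 40% more red edges.

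We determine how large this effect can be in minimization problems with a finite feasible set. We call $\tau_i=\omega_i\gamma_i\in[0,1]$ the *precision* of the $i$-th interval. Precision zero leaves the exchange rate open on at least one side, and precision one fixes it. Our results are as follows.

- Consider the union of the efficient sets over all weights of precision $\tau$ with $\omega\ge\mathbf 1$, where the $\omega_i$ vary independently. Its exact ordinal approximation factor is a maximum $\alpha(\tau)$ of spectral radii (Theorems 9 and 13). Hence no method of tuning weights of this precision can guarantee a smaller factor. If all $\tau_i\le q^2<1$, then $\alpha(\tau)\le(1+q)/(1-q)$ for any number of categories.
- If arbitrary positive $\omega_i$ are allowed, the exact factor is a single spectral radius $\lambda(\tau)$. We have $\lambda(\tau)\le\alpha(\tau)\le2\lambda(\tau)$, and neither constant can be improved when $K$ is unrestricted (Theorems 14 and 15).
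- For fixed weights, replacing the weighted ordinal problem by all compatible weighted sums loses, in the worst case, exactly the factor $1+\sum_i(1-\sqrt{\tau_i})/(1+\sqrt{\tau_i})$ with respect to the weighted cone (Theorem 18).

We use multiplicative approximation in the sense of Papadimitriou and Yannakakis (2000), which Vanderpooten et al. (2017) extended to general cones. For Pareto minimization with $K$ objectives, supported solutions give the factor $K$, and this is tight, see Glaßer et al. (2010), Bazgan et al. (2022) and Helfrich et al. (2024). From this literature we take the idea of opposing one balanced outcome to outcomes concentrated on single axes.

The closest earlier work is Herzel et al. (2023). For two objectives, they determine the exact Pareto approximation factor of the solutions that are efficient for some cone of a given inner angle, and they ask for an extension to more objectives. Our notion of a $\tau$-supported solution is modeled on theirs, and our case $K=2$ is a variant of their result. For larger $K$, the main difficulty is the condition $\omega\ge\mathbf 1$, which makes the weights respect the order of the categories. Without it, a Perron–Frobenius scaling finds the best weights. With it, the answer changes, and we construct the weights by a recursion on planar polygons. The constant in Theorem 18 is known in metric geometry as the magnitude of a finite subset of the line (Leinster and Willerton, 2013).

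Section 2 introduces the approximation concepts, and Section 3 the matrices that govern them. In Section 4 we prove the matching lower and upper bounds and discuss special cases. Section 5 treats weighted sums. Section 6 evaluates the formulas for the parameters used by Klamroth et al. (2026), and Section 7 concludes.

## 2 Approximation Concepts for Ordinal Costs

An instance consists of a finite set $S$ and a nonempty set $X\subseteq2^S$ of feasible solutions. Every element has a positive length and belongs to one of $K\ge2$ categories, of which the first is the best. Let $c_i(x)$ be the total length of the elements of $x$ in category $i$. Inequalities between vectors are componentwise, and $v>0$ means that all components are positive.

The feasible weights are
$$\bar\Omega=\{(\omega,\gamma)\in\mathbb R^{K-1}_{\ge0}\times\mathbb R^{K-1}_{\ge0}:\ \omega_i\gamma_i\le1\text{ for all }i\}.$$
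Their *numerical representations* form the cone
$$\mathcal V^{(\omega,\gamma)}=\{\nu\in\mathbb R^K_{\ge0}:\ \omega_i\nu_i\le\nu_{i+1},\ \gamma_i\nu_{i+1}\le\nu_i\text{ for all }i<K\}.$$

**Definition 1** (Klamroth et al., 2026). A solution $x'$ *weakly $(\omega,\gamma)$-dominates* $x$ if $\nu^\top c(x')\le\nu^\top c(x)$ for all $\nu\in\mathcal V^{(\omega,\gamma)}$. It *$(\omega,\gamma)$-dominates* $x$ if, in addition, one of these inequalities is strict. A solution that is not dominated is *$(\omega,\gamma)$-efficient*.

Since $X$ is finite, every solution is weakly dominated by an efficient one. The weights $(\mathbf 0,\mathbf 0)$ give Pareto dominance, and $(\mathbf 1,\mathbf 0)$ give ordinal dominance.

**Definition 2.** Let $\beta\ge1$. A solution $x'$ *$\beta$-approximates* $x$ with respect to $(\omega,\gamma)$ if $\nu^\top c(x')\le\beta\,\nu^\top c(x)$ for all $\nu\in\mathcal V^{(\omega,\gamma)}$. A set $X'\subseteq X$ is a *$\beta$-approximation* if every $x\in X$ is $\beta$-approximated by some $x'\in X'$. For the weights $(\mathbf 1,\mathbf 0)$ and $(\mathbf 0,\mathbf 0)$ we speak of *ordinal* and *Pareto* approximations, respectively.

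The cone $\mathcal V^{(\mathbf 1,\mathbf 0)}$ is generated by the vectors $(0,\dots,0,1,\dots,1)^\top$. Define the tails $t_i(c)=\sum_{j\ge i}c_j$. Then $x'$ ordinally $\beta$-approximates $x$ if and only if
$$t_i(c(x'))\le\beta\,t_i(c(x))\qquad\text{for }i=1,\dots,K.\tag{1}$$

**Definition 3.** Let $\tau\in[0,1]^{K-1}$. Weights $(\omega,\gamma)$ have *precision* $\tau$ if $\omega_i\gamma_i=\tau_i$ for all $i$. A solution is *$\tau$-supported* if it is efficient for some weights of precision $\tau$ with $\omega\ge\mathbf 1$. It is *freely $\tau$-supported* if it is efficient for some weights of precision $\tau$ with $\omega>0$.

A class of solutions has the *exact factor* $\beta$ if $\beta\ge 1$ is the smallest number for which the class is a $\beta$-approximation in every instance.

**Remark 4.** To show that some member of $X'$ $\beta$-approximates $x$, it suffices to find, for all $\beta'>\beta$ and $\varepsilon>0$, some $x'\in X'$ with
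$$\nu^\top c(x')\le\beta'\,\nu^\top(c(x)+\varepsilon\mathbf 1)\qquad\text{for all }\nu\in\mathcal V^{(\omega,\gamma)}.$$
Indeed, $X'$ is finite, so one $x'$ occurs infinitely often along a sequence $(\beta',\varepsilon)\to(\beta,0)$.

## 3 Weight Matrices and Spectral Radii

### 3.1 The Matrix of Exchange Rates

For $(\omega,\gamma)\in\bar\Omega$, let $M=M(\omega,\gamma)$ be the $K\times K$ matrix with
$$M_{ij}=\prod_{l=i}^{j-1}\omega_l\quad(j\ge i),\qquad M_{ij}=\prod_{l=j}^{i-1}\gamma_l\quad(j<i).$$
Empty products equal one. Klamroth et al. (2026) use this matrix to study the pointedness of their cone, and they note part 1 of the following lemma.

**Lemma 5.** *Let $(\omega,\gamma)\in\bar\Omega$.*

1. *Every row of $M$ belongs to $\mathcal V^{(\omega,\gamma)}$.*
2. *Every $\nu\in\mathcal V^{(\omega,\gamma)}$ satisfies $\nu_j\ge\nu_iM_{ij}$ for all $i,j$.*
3. *If $c(x')=z\,e_i$, where $e_i$ is the $i$-th unit vector and $z<(Mc(x))_i$, then $x'$ $(\omega,\gamma)$-dominates $x$.*

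*Proof.* Row $i$ satisfies $\nu_{l+1}=\omega_l\nu_l$ for $l\ge i$ and $\nu_l=\gamma_l\nu_{l+1}$ for $l<i$. The remaining inequalities follow from $\omega_l\gamma_l\le1$. Part 2 follows by chaining the defining inequalities from $i$ to $j$. It implies $\nu^\top c(x)\ge\nu_i(Mc(x))_i\ge\nu_iz$. The last inequality is strict when $\nu$ is row $i$, which proves part 3. ∎

For $c\in\mathbb R^K_{\ge0}$ we write $(Mc)_k=\ell_k+r_k$, where $\ell_k=\sum_{j<k}M_{kj}c_j$ and $r_k=\sum_{j\ge k}M_{kj}c_j$. Then
$$\ell_1=0,\quad\ell_{k+1}=\gamma_k(\ell_k+c_k),\qquad r_K=c_K,\quad r_k=c_k+\omega_kr_{k+1}.\tag{2}$$

For $\tau\in[0,1]^{K-1}$ put $T_{s,j}=\prod_{l=s}^{j-1}\tau_l$, so that $T_{s,j}=1$ for $j\le s$. Thus $M(\mathbf 1,\tau)_{ij}=T_{j,i}$. If $\omega>0$ and $\omega_l\gamma_l\ge\tau_l$ for all $l$, then
$$M(\omega,\gamma)_{ij}\ge T_{j,i}\,\frac{g_j}{g_i},\qquad\text{where }g_i=\prod_{l<i}\omega_l.\tag{3}$$
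Equality holds for weights of precision $\tau$.

### 3.2 Interval Partitions

We use the following standard facts about the spectral radius $\rho$.

**Theorem 6** (see Horn and Johnson, 2013, Section 8.1). *Let $N$ be a nonnegative square matrix. For every $v>0$,*
$$\min_a\frac{(Nv)_a}{v_a}\le\rho(N)\le\max_a\frac{(Nv)_a}{v_a}.$$
*Moreover, $\rho(N')\le\rho(N)$ if $0\le N'\le N$ or if $N'$ is a principal submatrix of $N$.*

**Definition 7.** An *interval partition* $J$ is a sequence of integers $0=j_0<j_1<\dots<j_d=K$. Its $a$-th interval runs from $s_a=j_{a-1}+1$ to $j_a$. Let $N^J$ be the submatrix of $M(\mathbf 1,\tau)$ with rows $s_1,\dots,s_d$ and columns $j_1,\dots,j_d$, that is, $N^J_{ab}=T_{j_b,s_a}$. We define
$$\alpha(\tau)=\max_J\rho(N^J),\qquad\lambda(\tau)=\rho(M(\mathbf 1,\tau)).$$

All entries of $N^J$ on and above the diagonal equal one. The partition into singletons gives $M(\mathbf 1,\tau)$, so $1\le\lambda(\tau)\le\alpha(\tau)\le K$. In general $N^J$ is not a principal submatrix, and its spectral radius can exceed that of the whole matrix.

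**Example 8.** Let $K=4$ and $\tau=(1,0,1)$. For the intervals $\{1\},\{2,3\},\{4\}$ we have
$$M(\mathbf 1,\tau)=\begin{pmatrix}1&1&1&1\\1&1&1&1\\0&0&1&1\\0&0&1&1\end{pmatrix},\qquad N^J=\begin{pmatrix}1&1&1\\1&1&1\\0&1&1\end{pmatrix}.$$
Hence $\lambda(\tau)=2$, whereas $\alpha(\tau)\ge\rho(N^J)=(3+\sqrt5)/2$. By continuity, a gap remains for nearby $\tau\in(0,1)^3$.

## 4 The Approximation Factor of Weighted Ordinal Cones

Throughout this section, $\tau\in[0,1]^{K-1}$.

### 4.1 The Lower Bound

**Theorem 9.** *Let $1\le\beta<\alpha(\tau)$. There is a shortest path instance with unit lengths and at most $K+1$ feasible paths that contains a path $x^0$ with the following properties.*

1. *No other path ordinally $\beta$-approximates $x^0$. In particular, $x^0$ is ordinally efficient.*
2. *The path $x^0$ is $(\omega,\gamma)$-dominated for all $(\omega,\gamma)\in\bar\Omega$ with $\omega\ge\mathbf 1$ and $\omega_i\gamma_i\ge\tau_i$ for all $i$.*

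*Proof.* Choose a partition $J$ with $d$ intervals and $\rho:=\rho(N^J)>\beta$. Choose an integer $n\ge2$ with $\beta n/(n-1)+1/n<\rho$. Put $c_{j_a}=n^{d+1-a}$ for $a=1,\dots,d$, and let all other components of $c$ be zero. Since $t_{s_a}(c)\le c_{j_a}n/(n-1)$ and $c_{j_a}\ge n$, the integers $z_a=\lfloor\beta\,t_{s_a}(c)\rfloor+1$ satisfy
$$\beta\,t_{s_a}(c)<z_a<\rho\,c_{j_a}.\tag{4}$$

Join a source to a sink by internally disjoint paths $x^0,\dots,x^d$ with $c(x^0)=c$ and $c(x^a)=z_ae_{s_a}$ for $a\ge1$. Part 1 follows from (1) and the first inequality in (4).

Now take weights as in part 2, and let $g$ be as in (3). Put $v_b=g_{j_b}c_{j_b}>0$. By Theorem 6, there is an index $a$ with $(N^Jv)_a\ge\rho\,v_a$. Since $\omega\ge\mathbf 1$ and $s_a\le j_a$, we have $g_{s_a}\le g_{j_a}$. Therefore
$$(Mc)_{s_a}\ge\frac{(N^Jv)_a}{g_{s_a}}\ge\frac{\rho\,v_a}{g_{j_a}}=\rho\,c_{j_a}>z_a.$$
By Lemma 5, $x^a$ dominates $x^0$. ∎

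### 4.2 Construction of the Weights

In the instances above, the nonzero components of $c$ have widely different sizes. We now show that no other vector is worse. For $\beta>1$, $0\le\mu<\beta-1$ and $T\in[0,1]$, define
$$\Psi_\beta(\mu,T)=\frac{1+\mu+\beta T\mu}{\beta-1-\mu}=\frac{\pi+T\mu}{1-\pi},\qquad\text{where }\pi=\frac{1+\mu}{\beta}.$$
This function is nondecreasing in $\mu$ and $T$, and $\Psi_\beta(\mu,1)\ge\mu$.

**Definition 10.** A *certificate for $\beta>1$* is a vector $\mu\in[0,\beta-1)^K$ with
$$\mu_{j+1}\ge\tau_j\,\Psi_\beta(\mu_s,T_{s,j})\qquad\text{for all }1\le s\le j<K.\tag{5}$$

**Lemma 11.** *Suppose that a certificate for $\beta$ exists. Then for every $c>0$ there are weights of precision $\tau$ with $\omega\ge\mathbf 1$ such that $(M(\omega,\gamma)c)_k\le\beta\,t_k(c)$ for all $k$.*

*Proof.* Write $t_k=t_k(c)$ and $\pi_s=(1+\mu_s)/\beta\in(0,1)$. Consider the polygons
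$$P_k=\operatorname{conv}\{(\pi_s,\,T_{s,k}\,\mu_s):\ 1\le s\le k\}\subset\mathbb R^2.$$
Every $(p,m)\in P_k$ satisfies
$$0<p<1,\qquad 1+m\le\beta p,\qquad \tau_k(p+m)\le\mu_{k+1}(1-p)\quad\text{if }k<K.\tag{6}$$
Indeed, these conditions are linear in $(p,m)$, and they hold at the generating points by $T_{s,k}\le1$ and (5).

Starting from $(p_1,m_1)=(\pi_1,\mu_1)$, define for $k<K$
$$\theta_k=\frac{t_{k+1}}{t_{k+1}+(1-p_k)c_k},\qquad(p_{k+1},m_{k+1})=\theta_k\,(p_k,\tau_km_k)+(1-\theta_k)\,(\pi_{k+1},\mu_{k+1}).$$
The linear map $(p,m)\mapsto(p,\tau_km)$ sends $P_k$ into $P_{k+1}$. By induction, $\theta_k\in(0,1)$ and $(p_k,m_k)\in P_k$.

Put $R_k=t_k/p_k$. For $k<K$, let
$$D_k=R_k-c_k=\frac{t_{k+1}+(1-p_k)c_k}{p_k}>0,$$
so that
$$\theta_kD_k=\frac{t_{k+1}}{p_k},\qquad(1-\theta_k)D_k=\frac{(1-p_k)c_k}{p_k}.\tag{7}$$
We choose
$$\omega_k=\frac{D_k}{R_{k+1}}=\frac{p_{k+1}}{\theta_kp_k}\ge1,\qquad\gamma_k=\frac{\tau_k}{\omega_k}.$$

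It remains to bound the two parts of $(Mc)_k$ in (2). Since $R_K\ge c_K$ and $R_k=c_k+\omega_kR_{k+1}$, backward induction gives $r_k\le R_k$. Next, (7) and the last inequality in (6) give
$$m_{k+1}D_k=\frac{\tau_km_kt_{k+1}+\mu_{k+1}(1-p_k)c_k}{p_k}\ge\tau_k\,\frac{m_kt_{k+1}+(p_k+m_k)c_k}{p_k}=\tau_k(m_kR_k+c_k).$$
Division by $\omega_k$ yields $m_{k+1}R_{k+1}\ge\gamma_k(m_kR_k+c_k)$. As $\ell_1=0\le m_1R_1$, forward induction gives $\ell_k\le m_kR_k$. With (6) we conclude that
$$(Mc)_k\le(1+m_k)R_k\le\beta p_kR_k=\beta t_k.\qquad∎$$

The next lemma shows that the matrices $N^J$ are the only obstruction to a certificate. Its second part is needed in Section 4.3.

**Lemma 12.**

1. *If $\beta>\alpha(\tau)$, then the recursion $\mu_1=0$, $\mu_{j+1}=\tau_j\max_{s\le j}\Psi_\beta(\mu_s,T_{s,j})$ stays in $[0,\beta-1)$. Hence it defines a certificate for $\beta$.*
2. *If $\beta>\lambda(\tau)$, then the recursion $m_1=0$, $m_{j+1}=\tau_j\Psi_\beta(m_j,1)$ stays in $[0,\beta-1)$.*

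*Proof.* We first prove a claim. Let $J$ have $d$ intervals, and let $y_1=0$ and $y_{a+1}=\tau_{j_a}\Psi_\beta(y_a,T_{s_a,j_a})$ for $a<d$. We claim that
$$y_1,\dots,y_{d-1}<\beta-1\le y_d\quad\Longrightarrow\quad\rho(N^J)\ge\beta.$$

Put $\pi_a=(1+y_a)/\beta$, so that $\pi_a\in(0,1)$ for $a<d$ and $\pi_d\ge1$. Let $R_1=1$. For $a<d$ let $v_a=\pi_aR_a$ and $R_{a+1}=(1-\pi_a)R_a$, and let $v_d=R_d$. Then $v>0$ and $R_a=\sum_{b\ge a}v_b$.

By the definition of $N^J$, the sums $L_a=\sum_{b<a}N^J_{ab}v_b$ satisfy
$$L_1=0,\qquad L_{a+1}=\tau_{j_a}(T_{s_a,j_a}L_a+v_a).$$
If $L_a=y_aR_a$, then $L_{a+1}=\tau_{j_a}(T_{s_a,j_a}y_a+\pi_a)R_a=y_{a+1}R_{a+1}$. Hence $L_a=y_aR_a$ for all $a$, and
$$(N^Jv)_a=L_a+R_a=\beta\pi_aR_a\ge\beta v_a.$$
Theorem 6 proves the claim.

For part 1, suppose that $k$ is the first index with $\mu_k\ge\beta-1$. Starting at $k$, repeatedly pass to an index $s$ that attains the maximum in the recursion, until index 1 is reached. This gives $1=s_1<\dots<s_d=k$. The partition with these left endpoints has $y_a=\mu_{s_a}$. The claim gives $\alpha(\tau)\ge\beta$, a contradiction.

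For part 2, suppose that $k$ is the first index with $m_k\ge\beta-1$. The partition with left endpoints $1,\dots,k$ has $y_a=m_a$. Its matrix equals the leading $k\times k$ principal submatrix of $M(\mathbf 1,\tau)$, because the last column of both consists of ones. The claim and Theorem 6 give $\lambda(\tau)\ge\beta$, a contradiction. ∎

**Theorem 13.** *The $\tau$-supported solutions have the exact ordinal approximation factor $\alpha(\tau)$. Moreover, if a certificate for $\beta$ exists, then $\alpha(\tau)\le\beta$.*

*Proof.* Suppose that a certificate for $\beta$ exists. Let $x\in X$ and $\varepsilon>0$, and apply Lemma 11 to $c=c(x)+\varepsilon\mathbf 1$. For the resulting weights, let $x'$ be an efficient solution that weakly dominates $x$. Then $x'$ is $\tau$-supported. Since $\omega\ge\mathbf 1$ and the rows of $M$ are numerical representations,
$$t_k(c(x'))\le(Mc(x'))_k\le(Mc(x))_k\le(Mc)_k\le\beta\,t_k(c)\qquad\text{for all }k.$$
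By Remark 4, the $\tau$-supported solutions are an ordinal $\beta$-approximation in every instance. Theorem 9 then implies $\beta\ge\alpha(\tau)$.

By Lemma 12, this argument applies to every $\beta>\alpha(\tau)$. Remark 4 gives the factor $\alpha(\tau)$ itself, and Theorem 9 excludes all smaller factors. ∎

### 4.3 The Influence of the Order of the Categories

We first drop the condition $\omega\ge\mathbf 1$. The weights can then be found by a scaling.

**Theorem 14.** *The freely $\tau$-supported solutions have the exact factor $\lambda(\tau)$, both for Pareto and for ordinal approximation.*

*Proof.* Let $N=M(\mathbf 1,\tau)$ and $\beta>\lambda(\tau)$. The vector $v=\sum_{k\ge0}\beta^{-k}N^k\mathbf 1$ is positive and satisfies $Nv\le\beta v$. For $c=c(x)+\varepsilon\mathbf 1$, choose
$$\omega_i=\frac{v_{i+1}/c_{i+1}}{v_i/c_i},\qquad\gamma_i=\frac{\tau_i}{\omega_i}.$$
Equality in (3) gives $(Mc)_i=c_i(Nv)_i/v_i\le\beta c_i$. An efficient solution $x'$ that weakly dominates $x$ thus satisfies $c(x')\le Mc(x')\le Mc\le\beta c$. By Remark 4 we obtain a Pareto $\lambda(\tau)$-approximation, which is also an ordinal one.

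For the lower bound, use the partition into singletons in the proof of Theorem 9. Then $s_a=j_a$, so that proof only needs $\omega>0$. ∎

Example 8 shows that the condition $\omega\ge\mathbf 1$ can increase the factor. We now bound this increase.

**Theorem 15.** *Let $\lambda=\lambda(\tau)$. Then*
$$\lambda\le\alpha(\tau)\le\begin{cases}\lambda^2&\text{if }\lambda\le2,\\ \lambda+2\sqrt{\lambda-1}&\text{if }\lambda\ge2.\end{cases}$$
*In particular, $\alpha(\tau)\le2\lambda$. For every $\lambda\in[1,2]$ and every integer $\lambda\ge2$, the upper bound is approached by a sequence of vectors $\tau$ with $\lambda(\tau)=\lambda$ and $K\to\infty$.*

*Proof.* Let $\kappa>\lambda$, and let $m$ be the sequence from part 2 of Lemma 12 with $\kappa$ in place of $\beta$. Then $0\le m_j<\kappa-1$. Since $m_{j+1}\ge\tau_jm_j$, we also have $T_{s,j}m_s\le m_j$ for $s\le j$. We construct certificates from $m$. The upper bounds then follow from Theorem 13 by letting $\kappa$ decrease to $\lambda$.

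*First bound.* The vector $m$ is itself a certificate for $\kappa^2$, because
$$\Psi_{\kappa^2}(m_s,T_{s,j})\le\frac{\kappa+\kappa^2m_j}{\kappa^2-\kappa}=\frac{1+\kappa m_j}{\kappa-1}\le\Psi_\kappa(m_j,1).$$

*Second bound.* Let $\kappa\ge2$, $h=\sqrt{\kappa-1}\ge1$ and $\beta=(1+h)^2=\kappa+2h$. The function
$$F(u)=\frac{\beta}{h+\kappa/(1+u)}-1\qquad(u\ge0)$$
is positive, increasing, concave and smaller than $\beta-1$. We claim that
$$\Psi_\beta(F(u),T)\le F(\Psi_\kappa(Tu,1))\qquad\text{for }0\le u<\kappa-1,\ 0\le T\le1.\tag{8}$$
Put $\mu=F(u)$. After adding one and dividing by $\beta$, inequality (8) reads
$$\frac{1+T\mu}{\beta-1-\mu}\le\frac{1+Tu}{(h-1)(1+Tu)+\kappa}.$$
The left side is affine in $T$, and the right side is concave since $h\ge1$. So it suffices to check the endpoints. For $T=1$, equality holds by the definition of $F$. For $T=0$, note that $u<\kappa-1$ implies $1+\mu<1+h$. Hence $\beta-1-\mu>h+h^2=h-1+\kappa$, and (8) follows.

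Concavity and $F(0)\ge0$ give $\tau_jF(u)\le F(\tau_ju)$. Together with (8) and monotonicity, we obtain
$$\tau_j\Psi_\beta(F(m_s),T_{s,j})\le\tau_jF(\Psi_\kappa(m_j,1))\le F(m_{j+1}).$$
Thus $(F(m_1),\dots,F(m_K))$ is a certificate for $\beta$.

*Sharpness.* By Lemma 12, it suffices to show that no fixed $\beta>1$ below the bound has a certificate once $K$ is large. The case $\lambda=1$ is given by $\tau=\mathbf 0$.

For $\lambda=1+q$ with $0<q\le1$, let $K$ be even and $\tau=(q^2,0,q^2,0,\dots,q^2)$. The matrix $M(\mathbf 1,\tau)$ is block triangular, and its diagonal blocks have spectral radius $1+q$. Let $\beta<(1+q)^2$. For even $k<K$, condition (5) with $s=k$ and $j=k+1$ gives
$$\mu_{k+2}-\mu_k\ge\frac{q^2(1+\mu_k)}{\beta-1-\mu_k}-\mu_k=\frac{(\mu_k-q)^2+((1+q)^2-\beta)\mu_k}{\beta-1-\mu_k}.$$
The right side is at least a positive constant that depends only on $q$ and $\beta$. For large $K$ this contradicts $\mu_K<\beta-1$.

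For an integer $\lambda\ge2$, let $K$ be a multiple of $\lambda$. Put $\tau_k=0$ if $\lambda$ divides $k$, and $\tau_k=1$ otherwise. The diagonal blocks are now all-ones matrices of order $\lambda$. Given a certificate for $\beta<(1+\sqrt{\lambda-1})^2$, put $y_k=\beta/(1+\mu_k)\in(1,\beta]$.

If $\tau_k=1$, then (5) with $s=j=k$ gives $y_{k+1}\le y_k-1$. If $\tau_k=0$, then (5) with $s=k$ and $j=k+1$ gives $y_{k+2}\le\beta-\beta/y_k$. Using $y_k+\beta/y_k\ge2\sqrt\beta$, we find for every multiple $k<K$ of $\lambda$ that
$$y_{k+\lambda}-y_k\le\beta-2\sqrt\beta-(\lambda-2)=(\sqrt\beta-1)^2-(\lambda-1)<0.$$
For large $K$ this contradicts $y_K>1$. ∎

The case $\lambda=2$ shows that $\alpha(\tau)/\lambda(\tau)$ can be arbitrarily close to two.

### 4.4 Special Cases

- **Extreme precisions.** We have $\alpha(\mathbf 0)=1$ and $\alpha(\mathbf 1)=K$. For $K=2$, the factor is $1+\sqrt{\tau_1}$.

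- **Equal precisions.** Let $\tau=q^2\mathbf 1$ with $0<q<1$. For $a>b$ we have $s_a-j_b\ge a-b$. Hence every $N^J$ is bounded entrywise by a leading principal submatrix of $M(\mathbf 1,\tau)$, and $\alpha(\tau)=\lambda(\tau)$. By (3), $M(\mathbf 1,\tau)$ is similar to $M(q\mathbf 1,q\mathbf 1)=(q^{|i-j|})_{i,j}$, the matrix of Kac et al. (1953). Its Rayleigh quotient at $\mathbf 1$ and its row sums give
$$\frac{1+q}{1-q}-\frac{2q(1-q^K)}{K(1-q)^2}\le\alpha(q^2\mathbf 1)<\frac{1+q}{1-q}.$$
A factor $\beta>1$ is therefore guaranteed for all $K$ if and only if $q\le(\beta-1)/(\beta+1)$. For the factor two, the endpoints of each interval $[\omega_i,1/\gamma_i]$ must differ by a factor of at least nine.

- **Bounded precisions.** By Theorem 6, $\alpha(\tau)$ is nondecreasing in $\tau$. Thus $\alpha(\tau)\le(1+q)/(1-q)$ whenever $0\le q<1$ and $\tau\le q^2\mathbf 1$.

- **Arbitrary precisions.** The $2^{K-1}$ partitions need not be enumerated. The recursion in part 1 of Lemma 12 takes $O(K^2)$ arithmetic operations. If it stays below $\beta-1$, then $\alpha(\tau)\le\beta$, and otherwise $\alpha(\tau)\ge\beta$. Hence $\alpha(\tau)$ can be approximated by bisection on $[1,K]$.

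The upper bounds rely on choosing the weights separately for each pair of consecutive categories. The following example shows that this is necessary.

**Example 16.** Let $K\ge3$ and $0<\tau_0\le1$. Allow only the weights $\omega=w\mathbf 1$ and $\gamma=u\mathbf 1$ with $w\ge1$ and $\tau_0\le wu\le1$. Fix integers $\beta\ge1$ and $n\ge4\beta(\beta+1)/\tau_0$, and take three paths with
$$c(x^0)=(n,n,1,0,\dots,0)^\top,\qquad c(x^1)=(3\beta n+1)e_1,\qquad c(x^2)=(\beta+1)e_3.$$
Neither $x^1$ nor $x^2$ ordinally $\beta$-approximates $x^0$.

If $w\ge4\beta$, then $(Mc(x^0))_1\ge wn>3\beta n+1$. If $w<4\beta$, then $(Mc(x^0))_3\ge\tau_0n/w>\beta+1$. By Lemma 5, $x^0$ is dominated in both cases. Since $\beta$ was arbitrary, these weights guarantee no finite factor, even if all of them are tried.

## 5 Weighted Sums within a Weighted Ordinal Cone

We now fix $(\omega,\gamma)\in\bar\Omega$ with precision $\tau$ and regard these weights as the true preferences. The Pareto reformulation of Klamroth et al. (2026) has up to $2^{K-1}$ objectives, so it is natural to ask what is lost by solving only weighted sum problems. We call a solution *supported* if it minimizes $\nu^\top c(x)$ over $X$ for some $\nu\in\mathcal V^{(\omega,\gamma)}$ with $\nu>0$. Put $q_i=\sqrt{\tau_i}$ and
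$$\sigma(\tau)=1+\sum_{i=1}^{K-1}\frac{1-q_i}{1+q_i}.$$

For $\tau\in(0,1)^{K-1}$, the next lemma follows from known results. After a diagonal scaling, its left side is the maximum diversity of order zero of $K$ points on a line with gaps $-\ln q_i$. This equals their magnitude by Leinster and Meckes (2016), and the magnitude was computed by Leinster and Willerton (2013). We give a direct proof that covers all of $\bar\Omega$.

**Lemma 17.** *For $M=M(\omega,\gamma)$,*
$$\sup_{c>0}\ \sum_{i=1}^K\frac{c_i}{(Mc)_i}=\sigma(\tau).$$

*Proof.* With the notation of (2), put $L_i=\ell_i+c_i>0$. Then $c_1=L_1$, $c_{i+1}=L_{i+1}-\gamma_iL_i$ and $(Mc)_K=L_K$. Collecting the terms with $L_i$ gives
$$\sum_{i=1}^K\frac{c_i}{(Mc)_i}=1+\sum_{i=1}^{K-1}\left(\frac{L_i}{L_i+\omega_ir_{i+1}}-\frac{\gamma_iL_i}{\gamma_iL_i+r_{i+1}}\right).$$
By the inequality of arithmetic and geometric means, the $i$-th summand on the right is
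$$\frac{(1-\tau_i)L_ir_{i+1}}{(1+\tau_i)L_ir_{i+1}+\gamma_iL_i^2+\omega_ir_{i+1}^2}\le\frac{1-q_i^2}{(1+q_i)^2}=\frac{1-q_i}{1+q_i}.$$

For the reverse inequality, first let all weights be positive. Put $Z=M(q,q)$, where $q=(q_1,\dots,q_{K-1})$. By (3), $M_{ij}=Z_{ij}h_j/h_i$ for some $h>0$. With $q_0=q_K=0$, define
$$w_i=\frac1{1+q_{i-1}}+\frac1{1+q_i}-1\ge0.$$
Induction from either end gives
$$\sum_{j\le i}Z_{ij}w_j=\frac1{1+q_i},\qquad\sum_{j\ge i}Z_{ij}w_j=\frac1{1+q_{i-1}}.$$
Hence $Zw=\mathbf 1$. For $c_i=w_i/h_i$ we obtain $\sum_ic_i/(Mc)_i=\sum_iw_i=\sigma(\tau)$. Since $Mc>0$, positive vectors approach this value.

If some weights are zero, replace them by a small $\delta>0$. This increases $M$, so it cannot increase the supremum. Letting $\delta\to0$ completes the proof. ∎

**Theorem 18.** *Let $(\omega,\gamma)\in\bar\Omega$ have precision $\tau$. The supported solutions have the exact approximation factor $\sigma(\tau)$ with respect to $(\omega,\gamma)$. The lower bound holds for shortest path instances with unit lengths and $K+1$ feasible paths.*

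*Proof.* Let $c=c(x)+\varepsilon\mathbf 1$, $A=Mc$ and $\nu^*_i=1/A_i$. Part 2 of Lemma 5 gives
$$\nu_iA_i\le\nu^\top c\qquad\text{for all }\nu\in\mathcal V^{(\omega,\gamma)}\text{ and all }i.\tag{9}$$
Applying (9) to the rows of $M$ yields $\omega_iA_{i+1}\le A_i$ and $\gamma_iA_i\le A_{i+1}$. Thus $\nu^*\in\mathcal V^{(\omega,\gamma)}$.

Let $x'$ minimize the weighted sum with weights $\nu^*$. By (9) and Lemma 17, every $\nu\in\mathcal V^{(\omega,\gamma)}$ satisfies
$$\nu^\top c(x')\le(\nu^\top c)\,\nu^{*\top}c(x')\le(\nu^\top c)\,\nu^{*\top}c\le\sigma(\tau)\,\nu^\top c.$$
Remark 4 gives the upper bound.

Now let $1\le\beta<\sigma(\tau)$. By Lemma 17 there is a rational vector $c>0$ with $\sigma_c:=\sum_ic_i/A_i>\beta$, where again $A=Mc$. Scale $c$ so that it is integral and $z_i:=\lfloor\beta A_i\rfloor+1<\sigma_cA_i$ for all $i$. Take internally disjoint paths with $c(x^0)=c$ and $c(x^i)=z_ie_i$ for $i=1,\dots,K$.

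The convex combination of $c(x^1),\dots,c(x^K)$ with coefficients $c_i/(\sigma_cA_i)$ is smaller than $c$ in every component. Hence $x^0$ is not supported. Row $i$ of $M$ assigns the value $z_i>\beta A_i$ to $x^i$ and the value $A_i$ to $x^0$. So no other path $\beta$-approximates $x^0$. ∎

For $\omega=\gamma=\mathbf 0$ we recover the known factor $K$.

## 6 Numerical Values

The case study of Klamroth et al. (2026) has $K=4$ categories and uses the weights $\omega_i\in\{1,1.5,2\}$ and $\gamma_i\in\{0,0.2,0.4\}$. For $K=4$, restricting the eigenvalue problem for $(q^{|i-j|})$ to vectors of the form $(u,v,v,u)^\top$ gives
$$\alpha(q^2\mathbf 1)=1+\frac q2\left(1+q^2+(1+q)\sqrt{4+(1-q)^2}\right).$$
The table lists both factors, rounded, for the precisions that occur in that study.

| $\omega_i\gamma_i$ | 0 | 0.2 | 0.3 | 0.4 | 0.6 | 0.8 |
|---|---|---|---|---|---|---|
| $\alpha$ (Theorem 13) | 1 | 1.940 | 2.225 | 2.492 | 3.003 | 3.502 |
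| $\sigma$ (Theorem 18) | 4 | 2.146 | 1.877 | 1.675 | 1.381 | 1.167 |

These are worst-case values over all instances, not measurements on the street network. At precision $0.8$, an ordinally efficient route may have no substitute within a factor of $3.5$, however the weights with $\omega\ge\mathbf 1$ are tuned. On the other hand, if weights of this precision describe the preferences correctly, weighted sums already approximate every route to within 17%.

The case study uses the same weights for all pairs of consecutive categories. By Example 16, the guarantees $\alpha$ at positive precision do not extend to that restricted family.

## 7 Conclusion

We have determined how closely weighted ordinal cones of a prescribed precision can reproduce the ordinally efficient set of a finite minimization problem. The exact factor is the largest spectral radius among the submatrices of $M(\mathbf 1,\tau)$ given by interval partitions. Instances with at most $K+1$ paths give the lower bound, and explicitly constructed weights give the matching upper bound. If the precisions are bounded away from one, the factor is bounded independently of the number of categories. We have also obtained the exact factor for passing from a weighted ordinal cone to its weighted sums.

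These two results concern raising the precision from $\mathbf 0$ to $\tau$ and from $\tau$ to $\mathbf 1$. We have not determined the factor for narrowing given intervals from one intermediate precision to another. The analogue of Theorem 13 for weights between all pairs of categories also remains open.
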